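# Private Selection from Locally Small Covers Has a Sharp Threshold at Radius Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afzali, Ashtiani and Liaw learn mixtures privately by selecting a common member of several lists. If the space has an $\alpha$-cover with at most $t$ elements in each ball of radius $2\alpha$, their selector uses $O(\log(tQ/\delta)/\varepsilon)$ lists of size $Q$. We prove that this is optimal in all four parameters, even in total variation and even if the output may lie at constant distance from the lists. The term $\log t$ is needed already for lists of size one, where Euclidean results suggest $\sqrt{\log t}$.

In total variation, the radius $2\alpha$ is a sharp threshold. Below it, $\Omega(1/\delta)$ lists can be necessary with $t=1$, and the reduction for learning mixtures fails. Above it, the optimal dependence drops to $\sqrt{\log t}$. In that regime we also determine, up to logarithmic factors, what a large cover costs when learning $k$-mixtures from an $m$-sample list decoder: $km\sqrt{\log t\,\log(1/\delta)}/(\alpha\varepsilon)$ samples.

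## 1 Introduction

A standard way to make an estimator private is to run it on disjoint blocks of data and aggregate the answers [NRS07]. For mixtures, different runs may return very different components. Afzali, Ashtiani and Liaw [AAL24] therefore let each block return a list, and privately select an element close to most lists. This gave the first sample bound for privately learning unrestricted Gaussian mixtures.

Their geometric hypothesis is a *locally small cover* [BKSW19]: an $\alpha$-cover with at most $t$ elements within distance $2\alpha$ of any point. The quantity $\log t$ plays the role of a dimension. Both their selection theorem and their reduction for mixtures pay for it linearly.

Is that necessary? There is good reason to expect otherwise. In $\mathbb R^D$, where $\log t=\Theta(D)$, a cluster of $\tilde O(\sqrt D/\varepsilon)$ points can be located privately [TCK+22], and fingerprinting lower bounds match this square root [PTU24]. Lower bounds for private selection [BU17, SU17] are logarithmic in the number of candidates. However, they require a candidate of nearly maximal score, whereas here any point near the cluster will do.

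We show that the linear dependence is nevertheless necessary for common member selection. We also show that, in total variation, it becomes a square root as soon as the constant $2$ is increased, and that no comparable guarantee survives if the constant is decreased. Definitions are in Section 2, statements in Section 3, and an outline of the proofs in Section 4.

## 2 Preliminaries

We write $d$ for total variation distance, $B(f,r)$ for a closed ball, and $\operatorname{ham}$ for relative Hamming distance. The metric is $d$ unless stated otherwise. Each class has a common dominating measure, and logarithms are natural. Throughout, $\varepsilon\le1$ and $\delta\le1/100$.

**Definition 2.1 (Locally small cover).** A set $\mathcal C\subseteq\mathcal F$ is an *$\alpha$-cover* if it meets $B(f,\alpha)$ for every $f\in\mathcal F$. It is *$(t,\gamma)$-locally small* if $|\mathcal C\cap B(f,\gamma)|\le t$ for every $f\in\mathcal F$.

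### 2.1 Selection, learning and list decoding

**Definition 2.2 (Selector).** A *$(T,Q,\alpha,r)$-selector* receives $T$ lists, each with at most $Q$ members of $\mathcal F$. Suppose some $f\in\mathcal F$, called a *common member*, is within $\alpha$ of every list. Then with probability at least $2/3$ the selector must output a member of $\mathcal F$ within $r$ of at least $0.9T$ lists.

**Definition 2.3 (Decoder and learner).** An *$(L,m,a,\beta)$-decoder* maps $m$ samples from any $f\in\mathcal F$ to at most $L$ members of $\mathcal F$, one of which is within $a$ of $f$ with probability at least $1-\beta$. A *learner with accuracy $r$* outputs one distribution, which is within $r$ of the target with probability at least $2/3$.

We use the minimum distance estimator [DL01, Theorem 6.3]. Given a finite class $\mathcal H$ and $O(\log(|\mathcal H|/\beta)/\alpha^2)$ samples from $f$, it returns a member within $3d(f,\mathcal H)+\alpha$ of $f$ with probability at least $1-\beta$.

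### 2.2 Differential privacy

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all inputs differing in one entry. For a selector, an entry is a whole list. If the inputs differ in $g$ entries, then
$$\Pr[\mathcal A(D)\in E]\le e^{g\varepsilon}\big(\Pr[\mathcal A(D')\in E]+g\delta\big).\tag{2.1}$$

Returning a random entry is $(0,1/T)$-DP, so lower bounds need $\delta$ to be small. Where indicated, we assume
$$\delta\le\big(c\,\varepsilon/\log(2tQ)\big)^{10}\tag{$\star$}$$
for a small absolute constant $c$, with $Q=1$ in statements about learning. Put $g_0=\lfloor\log(1/\delta)/(2\varepsilon)\rfloor$. Condition $(\star)$ implies
$$\log(2tQ)\,\Big((1+g_0)\sqrt\delta+2^{-g_0}+\delta/\varepsilon\Big)\le10^{-3}.\tag{2.2}$$

## 3 Main Results

Given a $(t,2\alpha)$-locally small $\alpha$-cover, [AAL24, Section 5] constructs a private $(T,Q,\alpha,2\alpha)$-selector with $T=O(\log(tQ/\delta)/\varepsilon)$. Our first theorem matches this bound.

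**Theorem 3.1 (The selection bound is optimal).** *Let $\alpha\le1/100$ and assume $(\star)$. There is a class of distributions with a $(t,2\alpha)$-locally small $\alpha$-cover for which every $(\varepsilon,\delta)$-DP $(T,Q,\alpha,1/50)$-selector has*
$$T=\Omega\!\left(\frac{\log(tQ/\delta)}{\varepsilon}\right).$$

The output radius stays at $1/50$ as $\alpha\to0$, so no approximation factor helps. Changing the radius of local smallness, in contrast, changes the answer. For $t\ge16$, write
$$\Lambda=\frac{\log t}{\log(1/\alpha)\,\log\log t}.$$

**Theorem 3.2 (The threshold).** *Fix $\Gamma\ge1$ and let $\gamma=\Gamma\alpha\le1/100$. Implied constants may depend on $\Gamma$.*

*(a) If $\Gamma<2$, there is a class with a $(1,\gamma)$-locally small $\alpha$-cover for which every $(\varepsilon,\delta)$-DP $(T,1,\alpha,1/50)$-selector has $T\ge1/(5\delta)$.*

*(b) If $\Gamma>2$ and $(\star)$ holds, every class with a $(t,\gamma)$-locally small $\alpha$-cover has an $(\varepsilon,\delta)$-DP $(T,Q,\alpha,7\alpha)$-selector with*
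$$T=O\!\left(\frac{\sqrt{\log t\,\log(1/\delta)}+\log(Q/\delta)}{\varepsilon}\right).$$

*(c) Under $(\star)$, the bound in (b) with $\Lambda$ in place of $\log t$ is necessary for some such class, even for output radius $1/50$.*

Part (b) uses the geometry of total variation. In general metric spaces, the bound of [AAL24] remains optimal under stronger hypotheses.

**Theorem 3.3 (Other metrics).** *Let $t$ exceed an absolute constant, let $Q=1$, and assume $(\star)$. In each case below, there is a finite metric space on which every $(\varepsilon,\delta)$-DP $(T,1,\alpha,r)$-selector has $T=\Omega(\log t/\varepsilon)$.*

*(a) The ratio $r/\alpha$ is arbitrary, and the space has an $\alpha$-cover that is $(t,\gamma)$-locally small for all $\gamma<3\alpha$.*

*(b) We have $r=2\alpha$, and the space has an $\alpha$-cover with at most $t$ elements in total.*

We turn to mixtures. The reduction of [AAL24] takes a $(t,2\alpha)$-locally small $\alpha$-cover and an $(L,m,\alpha,\beta)$-decoder with small $\beta$. It learns $k$-mixtures to accuracy $15\alpha$, and its sample bound contains the term $k^2m\log t/(\alpha^3\varepsilon)$.

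**Theorem 3.4 (The cost of the cover for mixtures).**

*(a) For every $\beta$, the class of Theorem 3.2(a) has a $(1,m,\alpha,\beta)$-decoder with $m=\lceil4\log(1/\beta)/(2\alpha-\gamma)\rceil$. Yet an $(\varepsilon,\delta)$-DP learner for it with accuracy $1/50$ needs at least $1/(5\delta)$ samples.*

*(b) Fix $\eta\in(0,1/2]$ and let $0<a\le\alpha$. Suppose $\mathcal F$ has an $(L,m,a,1/2)$-decoder and a $(t,a+\alpha+\eta\alpha)$-locally small $\alpha$-cover. Then its $k$-mixtures have an $(\varepsilon,\delta)$-DP learner with accuracy $15\alpha$ and sample size*
$$\tilde O\!\left(\frac{km\sqrt{\log t\,\log(1/\delta)}}{\alpha\varepsilon}+\frac{k(m+\log L)}{\alpha^2}\cdot\frac{k(m+\log L)+\log(1/\delta)}{\varepsilon}\right).$$

*(c) Fix $\Gamma,A\ge1$ and let $\alpha$ be small enough in terms of them. Let $k\ge2$ and $m\ge2\log(1/\beta)/\alpha$. Assume $(\star)$ and $\Lambda\ge C_\Gamma\log(1/\delta)$ for a large enough constant $C_\Gamma$. There is a class with a $(t,\Gamma\alpha)$-locally small $\alpha$-cover and a $(1,m,\alpha,\beta)$-decoder such that every $(\varepsilon,\delta)$-DP learner for its $k$-mixtures with accuracy $A\alpha$ has sample size*
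$$\Omega\!\left(\min\left\{\frac{km\sqrt{\Lambda\log(1/\delta)}}{\alpha\varepsilon\log(1/\beta)},\ \frac{k\Lambda}{\alpha^2}\right\}\right).$$

Here $\tilde O$ hides polylogarithmic factors in $k$, $m$, $1/\alpha$, $1/\varepsilon$ and $\log(tL/\delta)$. Under the hypotheses of (c), the last two bounds match once $\log t$ exceeds a fixed polynomial in $k,m,\log L,1/\alpha,1/\varepsilon$ and $\log(1/\delta)$.

**Remark 3.5.** Part (b) applies to the same $(t,2\alpha)$-locally small cover as in [AAL24], provided the decoder has accuracy $0.99\alpha$. With no slack at all, we settle the selection problem but not the learning problem. For learning at that exact point, the dependence remains between roughly $\sqrt{\log t}$ and $\log t$.

## 4 Technical Challenges and Contributions

**From locating to naming.** A padded fingerprinting code [BUV14, PTU24] is a tight cluster of words from which any nearby output can be traced to one member. Giving one word to each user yields only a square-root bound. The code has length quadratic in the number of users, and $\log t$ grows with that length.

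**Many words per user.** We instead give the users nested sets of words of sizes $1,100,100^2,\dots$. No private algorithm can name even one word in their union. The argument is close to the hidden-chain argument of Stemmer and Tsfadia [ST26]. Tracing then shows that no private algorithm can approach the cluster.

**Decoupling the cover from the code length.** This code is exponentially long in the number of users. The main construction represents sets of words by distributions so that $t$ depends only on the size of the largest set. It uses triangle inequalities that are almost tight, which is why it works at radius exactly $2\alpha$.

**Using slack.** The kernel $e^{-d/\alpha}$ is positive semidefinite. Above the threshold, it separates a good cover element by a constant margin from every cover element far from the data. We combine Gaussian process noise [HRW13] with stability-based thresholding [KKMN09] to pay only for the maximum of about $t$ Gaussian variables.

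**Avoiding composition over components.** One sample may influence the estimates of all $k$ components. We divide each block among the components by a regularized packing program whose sensitivity does not depend on $k$. Strongly convex flow programs were used for a similar purpose in graph privacy [RS16].

## 5 Tracing and Nested Sets

### 5.1 A padded code

We use the following form of Tardos's code [Tar08, Theorems 1 and 2]. For $U\ge4$ and $\xi\le1/100$, put $\ell_0=100U^2\lceil\log(1/\xi)\rceil$. There are a random matrix $X\in\{0,1\}^{U\times\ell_0}$ and an accompanying accusation rule with two properties.

- If a word is computed without row $u$, then $u$ is accused with probability at most $\xi$.
- If a word is computed from the rows and agrees with every constant column, then nobody is accused with probability at most $\xi$.

**Lemma 5.1.** *Let $\rho=\lceil32\log(200\ell_0)\rceil$, $\nu\le1/100$ and $\ell\ge\rho\ell_0/\nu$. There are random words $x_0,\dots,x_U\in\{0,1\}^\ell$ and a random map $\operatorname{Tr}:\{0,1\}^\ell\to[U]\cup\{\bot\}$ with the following properties. Computations may use independent coins.*

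1. *Any two of the words satisfy $\operatorname{ham}\le\nu$.*
2. *If $u\in[U]$ and $\hat x$ is computed from the words other than $x_u$, then $\Pr[\operatorname{Tr}(\hat x)=u]\le\xi$.*
3. *Fix $J\subseteq[\ell]$ with $|J|\le\ell/10$. If $\hat x$ is computed from $x_1,\dots,x_U$ and $x_0|_J$, then*
$$\Pr[\operatorname{ham}(\hat x,x_0)\le1/10\text{ and }\operatorname{Tr}(\hat x)=\bot]\le1/50.$$

*Proof.* Repeat each column of $X$ exactly $\rho$ times, pad with zero columns to length $\ell$, and permute the columns uniformly. Draw $x_0$ uniformly, and let $x_u$ be $x_0\oplus(\text{row }u)$. To trace $\hat x$, decode each original column from $\hat x\oplus x_0$ by majority. Return the first row accused by Tardos's rule, or $\bot$ if there is none.

Property 1 is immediate. Property 2 follows by fixing $x_0$, the permutation and the coins.

For Property 3, fix $X$ and one of its constant columns. By Hoeffding's inequality for sampling without replacement, at least $\rho/4$ of its copies land in $J$ with probability at most $e^{-\rho/32}$.

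Now condition also on the coins, the words $x_1,\dots,x_U$, the column at each position of $J$, and the positions of all nonconstant columns. This determines $x_0|_J$ and hence $\hat x$. At least $0.89\ell$ positions remain. They hold constant columns in uniformly random order, because each order is consistent with exactly one value of $x_0$.

Let $E$ be the set of remaining positions where $\hat x\ne x_1$. If $|E|>0.11\ell$, then $\operatorname{ham}(\hat x,x_0)>1/10$. Otherwise $E$ contains at most one eighth of the remaining positions. It then receives at least $\rho/4$ copies of our column with probability at most $e^{-\rho/32}$.

Copies outside $J\cup E$ are read correctly. So the probability that $\hat x$ is close to $x_0$ and some constant column is decoded incorrectly is at most $2\ell_0e^{-\rho/32}\le1/100$. When all constant columns are correct, the decoded word equals the output of the strategy that decodes and then overwrites the constant columns with their values. That strategy escapes accusation with probability at most $\xi\le1/100$. ∎

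**Corollary 5.2.** *Fix $J$ as above. Suppose each entry of a dataset is a fixed function either of $x_0|_J$ or of a single $x_u$ with $u\in[U]$. Let $g_u$ be the number of entries using $x_u$. An $(\varepsilon,\delta)$-DP algorithm outputs a word within $1/10$ of $x_0$ with probability at most*
$$\frac1{50}+\sum_{u=1}^U e^{g_u\varepsilon}(\xi+g_u\delta).$$

*Proof.* Replace the entries using $x_u$ by a constant. Property 2 and (2.1) bound the original probability of tracing to $u$ by the $u$th summand. Now apply Property 3. ∎

A distribution *displays $x$ with weight $w$* if, for each $j\in[\ell]$, it gives mass $w/\ell$ to the atom $(j,x_j)$ and none to $(j,1-x_j)$. From an estimate, read off a word $\hat x$ by choosing the heavier atom for each $j$. Every wrong bit contributes at least $w/\ell$ to the $L_1$ error. In particular,
$$f\text{ displays some }x_u\text{ with weight }\tfrac12,\quad d(\hat f,f)\le\tfrac1{50}\quad\Longrightarrow\quad\operatorname{ham}(\hat x,x_0)\le\tfrac4{50}+\nu\le\tfrac1{10}.\tag{5.1}$$

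### 5.2 Naming a member of a nested family

**Lemma 5.3.** *Let $q\ge2$ and $h\ge1$ be integers. Choose a uniformly random chain*
$$\varnothing=S_0\subset S_1\subset\dots\subset S_{h+1}=[q^h],\qquad|S_j|=q^{j-1}\quad(j\ge1).$$
*If $\mathcal M$ is $(\varepsilon',\delta')$-DP with respect to changing one set of the chain, then*
$$\Pr[\mathcal M(S_1,\dots,S_h)\in S_h]\le2e^{\varepsilon'}/q+h\delta'.$$

*Proof.* Let $p_j$ be the probability that the output lies in $S_j\setminus S_{j-1}$. For $j\le h$, run $\mathcal M$ after resampling $S_j$ conditionally on the other sets.

The new output lies in $S_{j+1}\setminus S_{j-1}$ with probability $p_j+p_{j+1}$. Given the other sets, it is independent of the original $S_j$. Each element of $S_{j+1}\setminus S_{j-1}$ belongs to the original $S_j$ with conditional probability at most $1/q$. Privacy therefore gives
$$p_j\le\frac{e^{\varepsilon'}}q(p_j+p_{j+1})+\delta'.$$
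Sum over $j\le h$ and use $\sum_{j\le h+1}p_j\le1$. ∎

## 6 Proof of the Main Lower Bound

### 6.1 A locally small class

Assume $t>100$. Let $h$ be the largest integer with $s:=100^{h-1}\le t-1$. Define $b,\sigma,\nu>0$ by
$$\sigma=\frac b{2s},\qquad\nu=\frac\sigma h,\qquad b=\alpha+\sigma+\frac\nu2.$$
Then $b\le2\alpha$ and $\nu\le1/100$. Take $\ell$ from Lemma 5.1 with $U=100^h$ and $\xi=1/(100U)$.

A *cluster* $Y$ is a nonempty tuple of at most $s$ words in $\{0,1\}^\ell$, pairwise within $\nu$. Write $x_Y$ for its first word and $|Y|$ for its number of distinct words. A *flag* $\chi=(x;Y_1,\dots,Y_h)$ consists of a *root* $x$ and $h$ distinct clusters containing $x$.

We set aside the following disjoint intervals.

- Each word $x$ has an interval $\Omega_x$ of length $b$, with a subinterval $\Omega_x^-$ of length $b-\sigma$. For the clusters $Y\ni x$, choose sets $E_{x,Y}\subseteq\Omega_x^-$ of measure $\sigma$ that are independent under the uniform distribution on $\Omega_x^-$.
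- Each cluster $Y$ has an interval $I_Y$ of length $b-\sigma|Y|\ge b/2$, with a subinterval $I_Y^\circ$ of length $\nu$.

Each distribution has three parts on disjoint domains. It displays a word with weight $1/2$. It has density one on a *name*, which is a set of measure $b$. Finally, it has an *offset* $o\in[0,\alpha]$: it has density one on the part $[o,1/2-b]$ of a common interval, and puts mass $o$ on an atom used by no other distribution.

| Distribution | Word | Name | Offset |
|---|---|---|---|
| $y_Y$ | $x_Y$ | $I_Y\cup\bigcup_{x\in Y}E_{x,Y}$ | $0$ |
| $c_Y$ | $x_Y$ | $I_Y\cup\bigcup_{x\in Y}E_{x,Y}$ | $\alpha$ |
| $f_\chi$ | $x$ | $\Omega_x^-\cup\bigcup_{j\le h}I_{Y_j}^\circ$ | $0$ |
| $c_x$ | $x$ | $\Omega_x$ | $\alpha-\sigma$ |

Let $\mathcal F$ consist of all these distributions, and let $\mathcal C$ consist of all $c_Y$ and $c_x$. Two distinct members have distance
$$\tfrac12\operatorname{ham}(\text{words})+\big(b-\text{overlap of names}\big)+\max(\text{offsets}).\tag{6.1}$$

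**Lemma 6.1.** *The set $\mathcal C$ is a $(t,2\alpha)$-locally small $\alpha$-cover. Moreover, $d(f_\chi,y_{Y_j})\le\alpha$ for every flag $\chi=(x;Y_1,\dots,Y_h)$ and every $j$.*

*Proof.* By (6.1), $d(y_Y,c_Y)=\alpha$. If $x$ is the root of $\chi$, then $d(f_\chi,c_x)=\sigma+(\alpha-\sigma)=\alpha$. So $\mathcal C$ is an $\alpha$-cover. The names of $f_\chi$ and $y_{Y_j}$ overlap in measure $\sigma+\nu$, which gives
$$d(f_\chi,y_{Y_j})\le\nu/2+b-\sigma-\nu=\alpha.$$

Consider $c_Y$. Its name overlaps that of another cluster in measure at most $s\sigma^2/(b-\sigma)\le\sigma$. The overlap is also at most $\sigma$ with any $c_x$, and with any $f_\chi$ whose flag omits $Y$. All these distributions are at distance at least $b-\sigma+\alpha=2\alpha+\nu/2$ from $c_Y$.

Next consider $c_x$. Its name is disjoint from those of $c_{x'}$ for $x'\ne x$, of $y_Y$ for $x\notin Y$, and of $f_\chi$ with another root. These distributions are at distance at least $b+\alpha-\sigma=2\alpha+\nu/2$ from $c_x$.

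Consequently, the cover elements in a ball of radius $2\alpha$ are limited as follows.

- Around $y_Y$, only $c_Y$ and the $c_x$ with $x\in Y$ can occur.
- Around $f_\chi$, only $c_x$ for its root and $c_{Y_1},\dots,c_{Y_h}$ can occur.
- Around a cover element, only that element occurs.

Each count is at most $s+1\le t$. ∎

### 6.2 Hardness

*Proof of Theorem 3.1.* It suffices to prove the three terms separately and use the class that gives the largest. Put $g=\lceil1/\varepsilon\rceil$, so that $g\varepsilon\le2$.

**The term $\log t$.** We may assume $t>100$. Suppose the class above has a private selector with $T\le hg$. Given a chain as in Lemma 5.3 with $q=100$, define $\mathcal M$ as follows.

1. Draw the code of Lemma 5.1 and form the clusters $Y_j=(x_u)_{u\in S_j}$.
2. Run the selector on $T$ lists of the form $\{y_{Y_j}\}$, in a fixed pattern that uses each $j$ at most $g$ times.
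3. Read a word $\hat x$ from its output and return $\operatorname{Tr}(\hat x)$.

Changing one set changes at most $g$ lists, so $\mathcal M$ is $(2,e^2g\delta)$-DP. Lemma 5.3 and (2.2) give
$$\Pr[\mathcal M\in S_h]\le2e^2/100+he^2g\delta<0.2.\tag{6.2}$$

On the other hand, fix the chain and write $S_1=\{u\}$. The clusters have different lengths and all contain $x_u$, so they form a flag. By Lemma 6.1, the lists have a common member. By (5.1), $\hat x$ is within $1/10$ of $x_0$ with probability at least $2/3$.

No word with index outside $S_h$ was used. Properties 2 and 3 of the code therefore give
$$\Pr[\mathcal M\in S_h]\ge2/3-1/50-U\xi>0.6.$$
This contradicts (6.2). Hence $T>hg=\Omega(\log t/\varepsilon)$.

**The terms $\log Q$ and $\log(1/\delta)$.** Use the point masses on $\mathbb N$. They form a $(1,\gamma)$-locally small cover of themselves for every $\gamma<1$. Take the sets $S_j$ as the lists, so that a successful selector outputs a member of $S_h$.

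With $q=100$ and $h=1+\lfloor\log_{100}Q\rfloor$, inequality (6.2) again gives $T>hg$. For the last term, take $h=1$ and repeat the single list $T\le g_0$ times. Letting $q\to\infty$ in Lemma 5.3 bounds the success probability by $g_0\sqrt\delta<2/3$. Hence $T>g_0$. ∎

*Proof of Theorem 3.3(a).* Let $R=\max\{1,\lceil r/\alpha\rceil\}$. Define $\ell$, clusters and flags as above, but with $\nu=1/(100R)$. Treat the four kinds of objects as vertices of a graph. Join $y_Y$ to $c_Y$, and join $f_\chi$ to each $y_{Y_j}$ and to $c_x$ for its root $x$. The metric is $\alpha$ times the graph distance truncated at $R+3$.

The cover elements within two edges of a vertex are among those listed in the proof of Lemma 6.1. This gives local smallness for all $\gamma<3\alpha$. The words of adjacent vertices are within $\nu$, so a successful output has a word within $(R+1)\nu\le1/10$ of $x_0$. The preceding proof now applies unchanged. ∎

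Part (b) is proved in the Appendix.

## 7 Lower Bounds Away from the Threshold

These constructions follow the trapdoor idea of [BKMS24]: a rare sample reveals an entire approximate parameter. Let $W=(x_0,\dots,x_U)$ range over tuples of words that are pairwise within $\nu$. A distribution associated with $W$ displays $x_0$ with weight $1/2$. With a small probability it outputs a *key*, which is the word $x_u$ for a uniform $u\in[U]$.

The *pattern* of a sample records the part from which each draw came, together with its displayed coordinate $j$ or its key index $u$. When $W$ is the code of Lemma 5.1, the pattern is independent of the code. After conditioning on it, we can apply Corollary 5.2 with $J$ the set of displayed coordinates.

### 7.1 Below the threshold

*Proof of Theorems 3.2(a) and 3.4(a).* Put $\nu=(2\alpha-\gamma)/4$. For each $n\ge1$, take $U=100n^2$, $\xi=1/(100U)$ and $\ell$ as in Lemma 5.1. Choose a prime $p\ge n/\nu$ large enough to give the tuples $W$ distinct labels in $\mathbb F_p$.

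Let $P\in\mathbb F_p[z]$ have degree at most $n$, with the label of some $W$ as its coefficient of $z^n$. The distribution $f_P$ displays $x_0$ with weight $1/2$ and has key mass $\nu$. It spreads mass $\alpha-2\nu$ uniformly on the graph of $P$ and puts the rest on a common atom. Obtain $c_P$ by moving mass $\alpha$ from that atom to an atom labelled $P$.

The class consists of all $f_P$ and $c_P$, with disjoint domains for different $n$. The $c_P$ form an $\alpha$-cover. Distinct polynomials agree at no more than $n$ points. So for $P'\ne P$, the distance from $c_{P'}$ to either $f_P$ or $c_P$ is at least
$$\alpha+(\alpha-2\nu)(1-n/p)\ge2\alpha-3\nu>\gamma.$$
The cover is therefore $(1,\gamma)$-locally small.

For each word $x$, let $y_x$ be a fixed $f_P$ associated with $(x,\dots,x)$. For any $f_P$ associated with $W$,
$$d(y_{x_u},f_P)\le\nu/2+\nu+(\alpha-2\nu)\le\alpha.$$
The decoder returns $c_P$ if it sees an atom labelled $P$. Otherwise it returns $y_x$ for the first key $x$ it sees. It fails with probability at most $e^{-\nu m}\le\beta$.

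Give a selector with $T=n$ the lists $\{y_{x_1}\},\dots,\{y_{x_n}\}$. By (5.1) and Corollary 5.2,
$$2/3\le1/50+e(U\xi+n\delta).$$

For a learner with $n$ samples, draw $W$ from the code and the remaining coefficients of $P$ uniformly, and use the target $f_P$. The values of $P$ at up to $n$ distinct points are uniform and independent of the code. We may therefore condition on these values as well as on the pattern. We have $|J|\le n\le\ell/10$, and the key indices are distinct with probability at least $0.99$. The same inequality follows with an extra $0.01$ on the right. In both cases $n\ge1/(5\delta)$. ∎

### 7.2 Above the threshold

*Proof of Theorems 3.2(c) and 3.4(c).* Point masses give the term $\log(Q/\delta)/\varepsilon$ for selection. So in both theorems we may assume $\Lambda\ge C_\Gamma\log(1/\delta)$. With $\gamma=\Gamma\alpha$, set
$$\nu=\alpha,\qquad\xi=\delta,\qquad\ell=\left\lfloor\frac{\log t}{2\gamma\log(e/2\gamma)}\right\rfloor,\qquad U=\left\lfloor c_\Gamma\sqrt{\frac\Lambda{\log(1/\delta)}}\right\rfloor.$$
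Here $\nu\ell=\Omega(\Lambda\log\log t)$, while $\rho\ell_0=O(c_\Gamma^2\Lambda\log\log t)$. For small $c_\Gamma$ and large $C_\Gamma$, Lemma 5.1 applies with $4\le U\le\log t$.

Let $f_W$ display $x_0$ with weight $1/2$, have key mass $\omega\le\alpha/2$, and put the rest on a common atom. Write $y_x=f_{(x,\dots,x)}$. Then $d(f_W,y_{x_u})\le\alpha$, so the $y_x$ form an $\alpha$-cover. Since $d(f_W,y_x)\ge\operatorname{ham}(x_0,x)/2$, a ball of radius $\gamma$ contains at most $(e/2\gamma)^{2\gamma\ell}\le t$ of them.

If each $x_u$ is used in at most $g_0$ entries, the bound of Corollary 5.2 is at most
$$1/50+U(1+g_0)\sqrt\delta\le0.03.\tag{7.1}$$

**Selection.** Use each list $\{y_{x_u}\}$ at most $g_0$ times. By (5.1) and (7.1), a private selector needs $T>Ug_0=\Omega(\sqrt{\Lambda\log(1/\delta)}/\varepsilon)$.

**Mixtures.** Take $\omega=\log(1/\beta)/m$. Let $\mathcal F$ consist of $k-1$ copies of this class and one point mass $f_\circ$, on disjoint domains. The decoder returns $f_\circ$ if it sees its atom, and otherwise $y_x$ for the first key $x$. It fails with probability at most $\beta$.

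Put $\lambda=400A\alpha\le1$. Draw independent codes $W_i$ and use the target
$$(1-\lambda)f_\circ+\frac\lambda{k-1}\sum_{i<k}f^{(i)}_{W_i}.$$
Copy $i$ displays its word with weight $\lambda/(2(k-1))$. From an estimate with error at most $A\alpha$, we therefore read words with average relative error at most $4A\alpha/\lambda=1/100$. At least $90\%$ of them have error at most $1/10$. Hence the word of some fixed copy $i$ is recovered to within $1/10$ with probability at least $0.6$.

Suppose the sample size $n$ satisfies
$$\frac{n\lambda}{k-1}\le\min\left\{\frac\ell{1000},\frac{Ug_0}{6\omega}\right\}.$$
By Markov's inequality, copy $i$ shows more than $\ell/10$ coordinates with probability at most $0.01$. The count of each of its key indices is binomial with mean at most $g_0/6$. By the Chernoff bound and (2.2), some count exceeds $g_0$ with probability at most $U2^{-g_0}\le0.01$.

Condition on the pattern and on all draws outside copy $i$. Outside these two events, (7.1) applies. The recovery probability is thus at most $0.05$, a contradiction. Since $\ell=\Omega(\Lambda/\alpha)$, the stated bound follows. ∎

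## 8 Selection Above the Threshold

Fix $0<a\le\alpha$ and $\eta\in(0,1/2]$. Put $\gamma=a+\alpha+\eta\alpha$ and $\gamma^-=\gamma-\eta\alpha/2$. Let $\mathcal C$ be a $(t,\gamma)$-locally small $\alpha$-cover. From now on, constants may depend on $\eta$.

Let $\Phi f$ be $2^{-1/2}$ times the indicator of the region under the density of $f$. Then $\|\Phi f-\Phi g\|_2^2=d(f,g)$. The Gaussian kernel on a Hilbert space is positive semidefinite, so there are unit vectors $\Psi f$ with
$$\langle\Psi f,\Psi g\rangle=e^{-d(f,g)/\alpha}.$$
For a finitely supported measure $\mu$ on $\mathcal F$, write $\Psi\mu=\sum_y\mu(\{y\})\Psi y$.

### 8.1 Releasing a cover element

**Lemma 8.1.** *Suppose each input determines measures $\mu_1,\dots,\mu_k$ on $\mathcal F$, each of mass at most one and with at most $N$ atoms. Suppose neighbouring inputs satisfy*
$$\Big(\sum_i\|\Psi\mu_i-\Psi\mu_i'\|^2\Big)^{1/2}\le\Delta:=\frac{c_\eta\,\varepsilon}{\sqrt{\log(1/\delta)\log(ktN/\delta)}}$$
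*for a small enough $c_\eta$. Then an $(\varepsilon,\delta)$-DP algorithm outputs sets $R_i\subseteq\mathcal C$ with two properties.*

1. *Every member of $R_i$ is within $\gamma$ of an atom of $\mu_i$.*
2. *With probability at least $1-\delta$, the set $R_i$ is nonempty for every $i$ such that $\mu_i(B(c,\gamma^-))\ge1-\eta/10$ for some $c\in\mathcal C$.*

*Proof.* Put $\theta=e^{-\gamma/\alpha}\ge e^{-5/2}$ and $\tau=\theta\eta/6$. Define
$$s_i(c)=\langle\Psi\mu_i,\Psi c\rangle,\qquad\mathcal C_i=\{c\in\mathcal C:s_i(c)>\theta\}.$$
Each member of $\mathcal C_i$ is within $\gamma$ of an atom of $\mu_i$. Hence $|\mathcal C_i|\le tN$.

Let $G_1,\dots,G_k$ be independent centred Gaussian processes with covariance $\langle\Psi c,\Psi c'\rangle$. Let $\sigma=O(\Delta\sqrt{\log(1/\delta)}/\varepsilon)$ be the noise scale of the $(\varepsilon,\delta/5)$-DP Gaussian mechanism for sensitivity $\Delta$. Output
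$$R_i=\{c\in\mathcal C_i:s_i(c)+\sigma G_i(c)\ge\theta+\tau\}.$$
For small $c_\eta$, we have $ktNe^{-\tau^2/(2\sigma^2)}\le\delta/5$.

**Utility.** Property 1 holds by construction. An element $c$ as in Property 2 has $s_i(c)\ge(1-\eta/10)e^{\eta/2}\theta\ge\theta+2\tau$. It is omitted with probability at most $e^{-\tau^2/(2\sigma^2)}$. Take a union bound over $i$.

**Privacy.** Fix neighbouring inputs, with candidate sets $\mathcal C_i$ and $\mathcal C_i'$. Consider the modified algorithm that uses $\mathcal C_i\cup\mathcal C_i'$ on both inputs. It post-processes the Gaussian mechanism applied to $(\Psi\mu_i)_i$ in a fixed finite-dimensional space. Its two output laws are therefore $(\varepsilon,\delta/5)$-indistinguishable.

On either input, an added candidate has score at most $\theta$. So the modification changes the output with probability at most $\delta/5$. The original algorithm thus satisfies the privacy inequality with additive term $(2+e^\varepsilon)\delta/5\le\delta$. ∎

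### 8.2 Choosing one element from each list

To apply Lemma 8.1, the lists must first agree on which cluster to use. Random projection makes this step independent of $t$, as in private Euclidean clustering [NSV16, GKM20].

**Lemma 8.2.** *For $N\ge2$, there is a random countable family of subsets of $\mathcal F$, called cells, such that every element lies in at most $M=N^{O(1)}$ cells. For every $V\subseteq\mathcal F$ with $|V|\le N$, the following hold with probability at least $0.99$.*

1. *For each cell $Z$, the set $Z\cap V$ has diameter at most $4.5\alpha$.*
2. *For each $f\in V$, there are a cell $Z$ and $c\in\mathcal C$ with $B(f,a)\cap V\subseteq Z\cap V\subseteq B(c,\gamma^-)$.*

*Proof.* Put $\zeta=\eta/50$. Let $\Pi f$ be a Gaussian random projection of $\Phi f$ to dimension $p=O(\zeta^{-2}\log N)$. Only finitely many values of $\Pi$ are needed on any pair of inputs. By the Johnson–Lindenstrauss lemma, with probability at least $0.99$, all $f,g\in V$ satisfy
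$$(1-\zeta)\sqrt{d(f,g)}\le\|\Pi f-\Pi g\|\le(1+\zeta)\sqrt{d(f,g)}.$$

Index the cells by grid points $z\in\zeta\sqrt{\alpha/p}\,\mathbb Z^p$, and set
$$Z_z=\{y:\|\Pi y-z\|\le\sqrt a+2\zeta\sqrt\alpha\}.$$
A volume comparison gives $M\le(O(1/\zeta))^p$. The diameter in Property 1 is at most $4\alpha(1+2\zeta)^2/(1-\zeta)^2\le4.5\alpha$.

For Property 2, choose $z$ within $\zeta\sqrt\alpha$ of $\Pi f$. The first inclusion is immediate. Any $y\in Z_z\cap V$ satisfies
$$\sqrt{d(y,f)}\le\frac{\sqrt a+3\zeta\sqrt\alpha}{1-\zeta}\le\sqrt a+5\zeta\sqrt\alpha,$$
so $d(y,f)\le a+\eta\alpha/2$. Take $c\in\mathcal C$ within $\alpha$ of $f$. ∎

The next lemma is a version of the choosing mechanism [BNS13]. A proof is in the Appendix.

**Lemma 8.3.** *Suppose a nonnegative score has sensitivity one and is positive for at most $N$ candidates on each input. There is an $(\varepsilon,\delta)$-DP algorithm that returns a candidate of positive score with probability at least $0.99$ whenever some score is at least $(2/\varepsilon)\log(400N/\delta)$.*

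*Proof of Theorem 3.2(b).* Take $a=\alpha$ and $\eta=\min\{\Gamma-2,1/2\}$, and draw the cells with $N=QT+1$. Let $y_j(Z)$ be the first element of list $j$ in $Z$, if there is one. Give $Z$ the score
$$\Big(\max_{c\in\mathcal C}\#\{j:y_j(Z)\in B(c,\gamma^-)\}-(1-\eta/10)T\Big)_+.$$
This score has sensitivity one and is positive for at most $QTM$ cells. Choose $Z$ by Lemma 8.3.

Next apply Lemma 8.1 to the measure with mass $1/T$ at each existing $y_j(Z)$. Its sensitivity is at most $2/T$. Return any released element. Running both steps with parameters $(\varepsilon/2,\delta/2)$ gives privacy.

For utility, let $V$ contain the list elements and a common member. On the event of Lemma 8.2, some cell has score $\eta T/10$. The hypotheses of Lemmas 8.1 and 8.3 hold when
$$T\ge\frac C\varepsilon\Big(\sqrt{\log t\,\log(1/\delta)}+\log(QT/\delta)\Big).$$
Under $(\star)$, a value of $T$ of the stated order satisfies this.

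A positive score supplies the mass condition of Lemma 8.1. So with probability at least $0.97$, an element is released that is within $\gamma+4.5\alpha\le7\alpha$ of every existing $y_j(Z)$. These come from at least $0.95T$ lists. ∎

## 9 Proof of the Improved Reduction

We keep the notation of Section 8. Given a block of samples, run the decoder on every set $S$ of $m$ positions, with independent coins drawn in advance. A *vote* is a pair $(S,y)$ with $y$ in the resulting list.

### 9.1 Sharing a block among the components

Fix cells $Z_i$ for $i\in I\subseteq[k]$. A *packing* assigns a weight $\lambda_{i,S,y}\ge0$ to each $i\in I$ and each vote $(S,y)$ with $y\in Z_i$. The total weight for each $i$ must be at most one. The total weight of votes using any one position must also be at most one.

Let $\lambda_i$ be the induced measure on $\mathcal F$, and let $|\lambda_i|$ be its mass. With $\varrho=\eta/40$, choose a packing that maximizes
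$$H(\lambda)=\sum_{i\in I}\big(|\lambda_i|-\varrho\|\Psi\lambda_i\|^2\big).$$

**Lemma 9.1.** *If there are votes $(S_i,y_i)_{i\in I}$ with disjoint $S_i$ and $y_i\in Z_i$, then $\sum_i|\lambda_i|\ge(1-\varrho)|I|$. For any two blocks differing in one position,*
$$\sum_{i\in I}\|\Psi\lambda_i-\Psi\lambda_i'\|^2\le4/\varrho.$$

*Proof.* The disjoint votes form a packing of value $(1-\varrho)|I|$, and $\sum_i|\lambda_i|\ge H(\lambda)$. This proves the first claim.

For the second, let $\lambda^-$ be optimal among packings that avoid the changed position. This restricted program is the same for both blocks. Deleting from $\lambda$ the votes that use that position removes mass at most one. It increases no $\|\Psi\lambda_i\|$, because the kernel is nonnegative. Hence $H(\lambda^-)\ge H(\lambda)-1$.

Expand the quadratic $H$ at its maximizer $\lambda$. The linear term in the direction $\lambda^--\lambda$ is nonpositive, so
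$$\varrho\sum_i\|\Psi\lambda_i-\Psi\lambda_i^-\|^2\le H(\lambda)-H(\lambda^-)\le1.$$
The same holds for $\lambda'$. Apply the triangle inequality. ∎

### 9.2 The learner

We may assume $\alpha\le1/15$. Put $\alpha_0=\alpha/20$. Let $\mathcal W$ be the set of probability vectors in $\mathbb R^k$ whose entries are multiples of $1/\lceil k/\alpha_0\rceil$.

We use $T_1$ *test blocks* and $T_2$ *voting blocks*, all disjoint and each of size
$$n_1=\lceil16kmr/\alpha_0\rceil,\qquad r=\lceil\log_2(200k(T_1+T_2))\rceil.$$
A block has at most $N_0=n_1^mL$ votes.

Each test block also receives $n_2=O\big((k\log(kN_0/\alpha)+\log T_1)/\alpha^2\big)$ fresh samples. It uses them to run the minimum distance estimator, with additive error $\alpha_0$, over all $k$-mixtures of its voted distributions with weights in $\mathcal W$. Call the result its *estimate*.

Let $\mathbf Z=(Z_1,\dots,Z_k)$ be a tuple of cells.

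- A test block *accepts* $(\mathbf Z,w)$ if it has voted distributions $y_i\in Z_i$ such that $\sum_iw_iy_i$ is within $4.45\alpha$ of its estimate.
- A voting block is *consistent* with $(\mathbf Z,\mathbf c)$, where $\mathbf c\in\mathcal C^k$, if two conditions hold. It has votes $(S_i,y_i)_{i\le k}$ with disjoint $S_i$ and $y_i\in Z_i$. Also, for each $i$, all its voted distributions in $Z_i$ lie in $B(c_i,\gamma^-)$.

**Algorithm 1 (Private mixture learner).**

1. Draw the cells of Lemma 8.2 with $N=(T_1+T_2)N_0+k$.
2. Apply Lemma 8.3 with parameters $(\varepsilon/2,\delta/2)$ to choose $(\mathbf Z,w)$, $w\in\mathcal W$, using the score
$$\Big(\#\{\text{accepting test blocks}\}-\min_{\mathbf c}\#\{\text{inconsistent voting blocks}\}\Big)_+.$$
3. Set $I=[k]$ and $R=\lfloor\log_2k\rfloor+1$. Repeat the following $R$ times. For $i\in I$, let $\mu_i$ be the average of $\lambda_i$ over the voting blocks. Apply Lemma 8.1 with parameters $(\varepsilon/2R,\delta/2R)$. For each nonempty $R_i$, choose $\hat c_i\in R_i$ and remove $i$ from $I$.
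4. Return $\sum_iw_i\hat c_i$, or a fixed distribution if a step failed.

*Proof of Theorem 3.4(b).*

**Privacy and sample size.** Fix the cells and the decoder's coins. Changing one sample changes one block, so the score has sensitivity one. It is positive for at most $T_1|\mathcal W|(N_0M)^k$ candidates. By Lemma 9.1, each round of Step 3 has sensitivity at most $2/(T_2\sqrt\varrho)$, for every $\mathbf Z$ and $I$.

Both $\log N_0$ and $\log M$ are $\tilde O(m+\log L)$, and they depend only logarithmically on $T_1,T_2$. We can therefore choose
$$T_1=\tilde O\!\left(\frac{k(m+\log L)+\log(1/\delta)}\varepsilon\right),\qquad T_2=\tilde O\!\left(T_1+\frac{\sqrt{\log t\,\log(1/\delta)}}\varepsilon\right)$$
so that a score of $T_1$ suffices in Lemma 8.3, the sensitivity condition of Lemma 8.1 holds, and $T_2\ge T_1/\varrho$. Basic composition gives $(\varepsilon,\delta)$-DP. The sample size $T_1(n_1+n_2)+T_2n_1$ is as stated.

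**Utility.** Let the target be $f^*=\sum_jv_jf_j$. Since $\sum_j\lfloor kv_j/\alpha_0\rfloor\ge k/\alpha_0-k\ge k$, we can list components $g_1,\dots,g_k$ so that $f_j$ occurs at most $\lfloor kv_j/\alpha_0\rfloor$ times, and at least once if $v_j\ge\alpha_0/k$. The omitted components have total weight at most $\alpha_0$. Thus, for some $w^*\in\mathcal W$,
$$f^*\ge\frac{\alpha_0}k\sum_ig_i,\qquad d\Big(f^*,\sum_iw_i^*g_i\Big)\le2\alpha_0.$$

By the first inequality, each sample can be generated with a hidden label that equals $i$ with probability $\alpha_0/k$, in which case the sample is drawn from $g_i$. A block has fewer than $mr$ samples labelled $i$ with probability at most $2^{-r}$. Otherwise it contains $r$ disjoint groups of $m$ such samples, and the decoder fails on all of them with probability at most $2^{-r}$.

Hence, with probability at least $0.99$, every block has votes $(S_i,y_i)_{i\le k}$ with disjoint $S_i$ and $d(y_i,g_i)\le a$. Each such mixture $\sum_iw_i^*y_i$ is within $1.1\alpha$ of $f^*$. Except with probability $0.01$, all estimates are then within $3.35\alpha$ of $f^*$. Except with a further probability $0.01$, Lemma 8.2 holds for the set of all voted distributions and all $g_i$.

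Assume these events. Take the cells and cover elements that Lemma 8.2 assigns to $g_1,\dots,g_k$. With weights $w^*$, every test block accepts and every voting block is consistent. This candidate has score $T_1$, so Step 2 returns a candidate $(\mathbf Z,w)$ of positive score with probability at least $0.99$.

A positive score has two consequences. First, some test block accepts, so there are voted distributions $y_i\in Z_i$ with
$$d\Big(\sum_iw_iy_i,f^*\Big)\le7.8\alpha.\tag{9.1}$$
Second, for some $\mathbf c$, fewer than $T_1\le\varrho T_2$ voting blocks are inconsistent. By Lemma 9.1, in every round
$$\sum_{i\in I}\mu_i(B(c_i,\gamma^-))\ge(1-\varrho)^2|I|\ge(1-2\varrho)|I|.$$
Each term is at most one, so at least half of them are at least $1-4\varrho=1-\eta/10$. By Lemma 8.1, except with total probability $\delta/2$, every round removes at least half of $I$. After $R$ rounds, $I$ is empty.

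Finally, $\hat c_i$ is within $\gamma$ of a voted distribution in $Z_i$. Hence $d(\hat c_i,y_i)\le\gamma+4.5\alpha\le7\alpha$. With (9.1), the output is within $14.8\alpha$ of $f^*$. The total failure probability is at most $0.05$. ∎

## 10 More on Related Work

### 10.1 Private aggregation and selection

Euclidean aggregation with square-root dependence on the dimension is studied in [NSV16, GKM20, TCK+22]. Peter, Tsfadia and Ullman [PTU24] prove matching lower bounds for large approximation factors by padding and permuting a code. To our knowledge, bounds of this square-root type were the strongest available in terms of $t$ for lists of size one. Lemma 5.1 adapts their transformation to allow revealed coordinates. Repeating entries to gain a factor $\sqrt{\log(1/\delta)}$ is due to Steinke and Ullman [SU16].

Terms such as $\log Q$ and $\log(1/\delta)$ are familiar from private selection [CHS14, BU17, SU17]. The new content of Theorem 3.1 is the term $\log t$. Stemmer and Tsfadia [ST26] use the hardness of naming a member of a hidden chain to prove lower bounds for private classification. Lemma 5.3 is a variant for plain random subsets, whose largest set has size only $2^{O(h)}$.

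### 10.2 Private density estimation

The reduction of [AAL24] was extended to the agnostic setting in [AAL25], with cost still at least linear in $\log t$. Ashtiani, Majid and Narayanan [AMN24] give much better bounds for Gaussian mixtures. Theorem 3.4(b) does not improve on theirs, since its second term dominates for Gaussians. Their lower bound also places hard instances in many light components, as we do in Section 7.2.

Bun, Kamath, Mouzakis and Singhal [BKMS24] separate private from non-private learning at a fixed accuracy. Theorem 3.4(a) shows that a separation persists in the presence of a cover with $t=1$ at any radius below $2\alpha$. Afzali et al. [AAB+26] prove that learnability at every accuracy implies private learnability, without any cover. Their reduction runs the learner at a much finer accuracy, so it does not conflict with our lower bounds.

Besides the case in Remark 3.5, we leave open the optimal dependence on $\Gamma-2$ as $\Gamma$ decreases to $2$.

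## Appendix

*Proof of Theorem 3.3(b).* Let $q=101$ and $h=\lfloor\log_q(t)/4\rfloor$. Equip $\mathbb F_q^{4h}$ with a nondegenerate alternating form. A *frame* is an $h$-tuple of linearly independent, pairwise orthogonal vectors.

The space consists of the nonzero vectors and the frames. Join each frame to its vectors by edges of length $\alpha$, and truncate distances at $3\alpha$. The nonzero vectors form an $\alpha$-cover of size at most $t$.

Suppose $T\le hg$, where $g=\lceil1/\varepsilon\rceil$. Draw a uniform frame $(v_1,\dots,v_h)$, and give the selector lists $\{v_j\}$ in a fixed pattern that uses each $j$ at most $g$ times. The frame is a common member. If the output is a frame, replace it by its first vector. A successful run thus yields a nonzero vector $u$ orthogonal to the vectors of at least $0.9T$ lists.

Let $S$ be the span of the frame and $S_{-j}$ its span without $v_j$. Define the events
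$$E_j=\{u\notin S_{-j},\ u\perp v_j\},\qquad F_j=\{u\in S\setminus S_{-j}\}.$$
If $u\in S$, some $F_j$ occurs. If $u\notin S$ and the run succeeds, $E_j$ occurs for the indices of at least $0.9T$ lists.

Given the other vectors, $v_j$ is uniform on $S_{-j}^\perp\setminus S_{-j}$, which has $q^{3h+1}-q^{h-1}$ elements. For fixed $u\notin S_{-j}$, at most $q^{3h}$ of them are orthogonal to $u$, and at most $q^h$ put $u$ in $S$. Replace the lists containing $v_j$ by a constant and apply (2.1). This gives
$$\Pr[E_j]\le e^2\Big(\frac2q+g\delta\Big),\qquad\Pr[F_j]\le e^2\Big(\frac1{hq}+g\delta\Big).$$
By Markov's inequality, a union bound and (2.2), the success probability is at most
$$\frac{2e^2}{0.9q}+\frac{e^2}q+(h+2)e^2g\delta<\frac23.$$
Hence $T>hg=\Omega(\log t/\varepsilon)$. ∎

*Proof of Lemma 8.3.* Give each candidate of positive score $s$ the weight $e^{\varepsilon s/2}$, and give $\bot$ the weight $4N/\delta$. Sample in proportion to the weights. Under the stated condition, $\bot$ has probability at most $0.01$.

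Let $W,W'$ be the total weights and $P,P'$ the output laws on neighbouring inputs. A candidate that is positive on only one input has score at most one there. Such candidates therefore carry at most a $\delta/2$ fraction of that input's weight. All other weights change by a factor of at most $e^{\varepsilon/2}$. Thus $(1-\delta/2)W'\le e^{\varepsilon/2}W$, and every event $E$ satisfies
$$P(E)\le\frac{e^\varepsilon}{1-\delta/2}P'(E)+\frac\delta2.$$
Multiplying by $1-\delta/2$ and using $P(E)\le1$ gives $P(E)\le e^\varepsilon P'(E)+\delta$. ∎
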